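# The exact trade-off between curvature and mini-batch size in Riemannian non-convex SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two complexity bounds are known for Riemannian SVRG (R-SVRG) on non-convex finite sums. One allows small mini-batches but depends on curvature and diameter. The other is curvature-free but uses mini-batches of size $n^{2/3}$. We ask whether large mini-batches are really needed to remove curvature. On manifolds with sectional curvature at least $-k^2$, we prove that optimally tuned R-SVRG with mini-batch size $b\le n^{2/3}$ has worst-case complexity

$$\Theta\left(n+\frac{L\Delta}{\epsilon^2}\min\left\{n^{2/3}+n^{3/5}\Big(\frac{k^2\Delta}{L}\Big)^{1/5},\ \frac{n}{\sqrt b\,\log(en/b^{3/2})}\right\}\right),$$

where $L$ is the smoothness constant and $\Delta$ is the initial gap. The constants are absolute and no diameter bound is assumed. Thus mini-batches of order $n^{2/3}$ are necessary for the Euclidean rate, and single-sample R-SVRG can beat gradient descent by as little as a factor $\log n$. We also show two ways to escape this bound. Refreshing the snapshot according to distance restores the Euclidean rate whenever $\epsilon\le L/k$. On every symmetric space, including positive definite matrices, the unmodified method has the Euclidean rate for every $b\le n^{2/3}$.

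**Index Terms:** Riemannian optimization; non-convex optimization; variance reduction; mini-batch size; lower bounds; symmetric spaces.

## I. Introduction

Let $\mathcal M$ be a complete Riemannian manifold. We study the finite-sum problem

$$\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth and possibly non-convex components. Examples include principal component analysis on the Grassmann manifold and estimation over symmetric positive definite (SPD) matrices.

Gradient descent finds an $\epsilon$-stationary point of (1) with $\mathcal O(n/\epsilon^2)$ component gradients. In Euclidean space, SVRG [2] lowers this to $\mathcal O(n+n^{2/3}/\epsilon^2)$ [3], [4], and the bound is the same for all mini-batch sizes $b\le n^{2/3}$ [3]. Zhang *et al.* [5] and Sato *et al.* [6] extended the method to manifolds. The non-convex bound in [5] carries an extra factor $\zeta^{1/2}$, where $\zeta=kD_0/\tanh(kD_0)$ comes from the trigonometric distance bound of [7]. Here $D_0$ is the diameter of a region assumed to contain all iterates. The same constant appears in the analysis of loopless R-SVRG [8]. Extrinsic variants [9], [10] have constants that depend on an embedding instead. Recursive estimators such as R-SPIDER [11], [12], R-SRG [1], [13] and R-PAGE [8] avoid $\zeta$ and achieve $\mathcal O(n+\sqrt n/\epsilon^2)$.

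Han and Gao [1] give two analyses of R-SVRG side by side. Their Theorem 1 covers all $b\le n^{2/3}$ and contains $\zeta^{1/2}$. Their Corollary 2.2 has no curvature constant but takes $b\approx n^{2/3}$, and they note that its proof does not readily extend to other sizes. Since mini-batching does not change the Euclidean bound, one might expect both restrictions to come from the proofs. This suggests a question that, to our knowledge, has not been studied: *does mini-batching actually protect R-SVRG from curvature, and by how much?*

Existing lower bounds do not answer it. Curvature is known to slow down geodesically convex optimization [14], [15], and tight bounds were recently obtained for Lipschitz convex functions [16], [17]. These results concern a single objective, mainly on hyperbolic space, where we will see that R-SVRG suffers no curvature penalty.

Our **main contributions** are as follows.

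- We determine the worst-case complexity of R-SVRG up to absolute constants, jointly in $n,b,k,L,\Delta$ and $\epsilon$. The upper bound improves on $\zeta^{1/2}n^{2/3}$ and does not assume bounded iterates.
- The matching lower bound holds for every step size and epoch length, even if the best iterate is returned. It shows that the mini-batch size in [1] is necessary, and that adapting the outer batch size cannot replace it.
- We show that adapting the snapshot times removes curvature from the bound once $\epsilon\le L/k$.
- We prove a curvature-free rate for every $b\le n^{2/3}$ on all symmetric spaces. This property is fragile, since our hard manifolds are arbitrarily small perturbations of symmetric spaces.

## II. Preliminaries

We write $d$ for the Riemannian distance and $\mathrm{Exp}$ for the exponential map. Parallel transport along a minimizing geodesic from $x$ to $y$ is denoted by $\Gamma_x^y$. If there are several such geodesics, one is selected by an arbitrary fixed rule. A Hadamard manifold is complete, simply connected and of non-positive curvature, so its geodesics are unique. A manifold is locally symmetric if its curvature tensor is parallel, and homogeneous if its isometries act transitively. The symbols $\mathcal O,\Omega,\Theta,\gtrsim$ hide absolute constants unless stated otherwise.

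Throughout, $n\ge2$ and $1\le b\le n^{2/3}$. With $k,L,\Delta$ as in Section IV, we set

$$Q:=\frac{L\Delta}{\epsilon^2},\qquad \chi:=\frac{k^2\Delta}{L},\qquad \ell:=\log\frac{en}{b^{3/2}}\ge1,$$

$$\Phi:=\min\Big\{n^{2/3}+n^{3/5}\chi^{1/5},\ \frac{n}{\sqrt b\,\ell}\Big\}.$$

**Table I.** Complexity of SVRG-type methods with exponential map and parallel transport. The additive term $n$ is omitted.

| | Method | Geometry | Mini-batch | Complexity |
|---|---|---|---|---|
| Existing | R-SVRG [1], [5] | bounded diameter | $b\le n^{2/3}$ | $\mathcal O(\zeta^{1/2}n^{2/3}Q)$ |
| Existing | R-SVRG [1] | no curvature bound | $b\approx n^{2/3}$ | $\mathcal O(n^{2/3}Q)$ |
| This work | R-SVRG | curvature $\ge-k^2$ | $b\le n^{2/3}$ | $\Theta(\Phi Q)$ |
| This work | R-SVRG | no curvature bound | $b\le n^{2/3}$ | $\Theta(nQ/(\sqrt b\,\ell))$ |
| This work | R-SVRG | symmetric space | $b\le n^{2/3}$ | $\mathcal O(n^{2/3}Q)$ |
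| This work | R-SaSVRG | curvature $\ge-k^2$ | $b\le n^{2/3}$ | $\mathcal O((1+k\epsilon/L)^{1/3}n^{2/3}Q)$ |

## III. Overview of Algorithms

Both methods in this paper are instances of the following scheme.

> **Algorithm 1.** *Input:* step size $\eta$, epoch length $m$, mini-batch size $b$, number of steps $T=Sm$, radius $D\in(0,\infty]$, initial point $x_0$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $t=0$, or the snapshot $\tilde x$ has been used for $m$ steps, or $d(x_t,\tilde x)>D$, set $\tilde x=x_t$ and compute $\operatorname{grad}f(\tilde x)$.
> 2. Draw $b$ indices $\mathcal I_t$ uniformly with replacement, and let $f_{\mathcal I_t}$ be the average of these components.
> 3. Set $v_t=\operatorname{grad}f_{\mathcal I_t}(x_t)-\Gamma_{\tilde x}^{x_t}\big(\operatorname{grad}f_{\mathcal I_t}(\tilde x)-\operatorname{grad}f(\tilde x)\big)$.
> 4. Set $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta v_t)$.
>
> *Output:* $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

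### A. Riemannian SVRG

For $D=\infty$ this is R-SVRG as analysed in [1], [5], with $S$ epochs. It is convenient to write

$$h:=L\eta,\qquad \tau:=hm,\qquad N:=mb.$$

Thus $\tau$ is the normalized total step size of an epoch, and $N$ is its number of inner samples. The variant R-AbaSVRG [1] replaces the full gradient in epoch $s$ by a batch of size $\min\{\alpha_1\sigma^2/\beta_s,n\}$. Here $\sigma^2$ bounds the gradient variance, $\alpha_1$ and $\beta_1$ are inputs, and for $s>1$, $\beta_s$ is the mean of $\|v_t\|^2$ over the preceding epoch.

### B. Snapshot adaptation

For finite $D$ we call the method R-SVRG with snapshot adaptation (R-SaSVRG). Refresh rules based on movement have been used for recursive estimators in Euclidean space [18], [19]. We use such a rule to control curvature, and also as a device in the analysis of R-SVRG itself.

## IV. Assumptions and Definitions

**Assumption 1.** The manifold $\mathcal M$ is complete and connected. Each $f_i$ is $C^2$ with $\|\operatorname{Hess}f_i\|\le L$, and $f(x_0)-\inf f\le\Delta$.

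**Assumption 2.** All sectional curvatures of $\mathcal M$ are at least $-k^2$, where $k>0$.

The Hessian bound is the geodesic $L$-smoothness used in [5]. An *instance* consists of a manifold, $n$ components and an initial point satisfying both assumptions.

**Definition 1 (Worst-case IFO complexity).** One incremental first-order oracle (IFO) call returns one component gradient, so a run of R-SVRG costs $S(n+2mb)$ calls. Given $(n,b,k,L,\Delta,\epsilon)$, let $\mathcal C$ be the least cost over all $(\eta,m,S)$ such that $\mathbb P(\|\operatorname{grad}f(\hat x)\|\le\epsilon)\ge1/2$ on every instance.

By Markov's inequality, lower bounds on $\mathcal C$ also apply, up to a constant, to the criterion $\mathbb E\|\operatorname{grad}f(\hat x)\|\le\epsilon$ of [1].

## V. Riemannian SVRG with Arbitrary Mini-batch Size

Write $g_t=\operatorname{grad}f(x_t)$ and $d_t=d(x_t,\tilde x)$, where $\tilde x$ is the snapshot used in step $t$. Let $\mathbb E_t$ denote expectation over $\mathcal I_t$ given the past. We call step $t$ *$\omega$-stable* if

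$$\mathbb E_t\,d^2(x_{t+1},\tilde x)\le e^{\omega/m}d_t^2+5m\eta^2\|g_t\|^2.\tag{2}$$

**Lemma 1 (Distance to the snapshot).** Suppose Assumption 1 holds.

(a) Every step is $\omega$-stable with $\omega=1+2\tau/\sqrt b$.

(b) Under Assumption 2, step $t$ is $2$-stable whenever $(1+kd_t)\tau^2\le N$.

**Lemma 2 (Descent and number of refreshes).** Suppose Assumption 1 holds, every step is $\omega$-stable for some $\omega\ge0$, $h\le1$, and $20e^\omega\tau^3\le N$. Let $U$ count the steps at which the test $d(x_t,\tilde x)>D$ succeeds. Then

$$\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\frac{4L\Delta}{\tau S},\qquad \mathbb EU\le\frac{40e^\omega\tau\Delta}{LD^2}.$$

**Theorem 1 (IFO complexity of R-SVRG).** Under Assumptions 1 and 2, run R-SVRG with $m=\lceil n/b\rceil$, $\eta=\tau/(Lm)$ and $S=\lceil16Q/\tau\rceil$, where $\tau$ is the larger of

$$\tau_1=\tfrac16\min\{n^{1/3},\,n^{2/5}\chi^{-1/5}\},\qquad \tau_2=\tfrac18\sqrt b\,\ell.$$

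Then $\|\operatorname{grad}f(\hat x)\|\le\epsilon$ with probability at least $1/2$, at a cost of $\mathcal O(n+\Phi Q)$. The choice $\tau=\tau_2$ gives $\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\epsilon^2/4$ without Assumption 2.

The proofs are in Appendix II. Lemma 1(a) uses the triangle inequality, as in [1], and Lemma 2 uses a Lyapunov function of the kind in [3], [5]. We keep the Lyapunov coefficients bounded away from zero, so that every long excursion from the snapshot consumes part of $\Delta$. This replaces the diameter assumption.

For comparison, suppose as in [1], [5] that the iterates and a minimizer lie in a region of diameter $D_0$. We may then take $\Delta\le LD_0^2/2$, so $\chi\le\zeta^2$ and $\Phi\le n^{2/3}+n^{3/5}\zeta^{2/5}$. In that setting, Lemmas 1(b) and 2 with $\tau=\min\{n^{1/3}/6,\sqrt{n/(2\zeta)}\}$ also give a guarantee in expectation, with factor $n^{2/3}+\sqrt{\zeta n}$. Both factors improve on $\zeta^{1/2}n^{2/3}$.

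## VI. Lower Bound for Riemannian SVRG

In negative curvature, zero-mean noise orthogonal to a geodesic pushes a point away from the start of that geodesic. The noise of R-SVRG may grow with the distance to the snapshot, so this drift can reinforce itself. The difficulty is to generate such noise with $L$-smooth functions, since on the hyperbolic plane their gradients are bounded. The next lemma overcomes this by adding one dimension.

Fix $s_1,\dots,s_n\in\{-1,0,1\}$ with sum zero and at most one zero entry. Let $\bar s_t$ be their average over $\mathcal I_t$. For a field $A$ of self-adjoint operators on a Hadamard manifold, and the geodesic $\gamma:[0,1]\to\mathcal N$ from $x'$ to $x$, define

$$I_A(x',x):=\int_0^1\Gamma_{\gamma(u)}^{x}A\dot\gamma(u)\,du.$$

**Lemma 3 (Realization of prescribed noise).** Let $\mathcal N$ be a Hadamard manifold with curvature at least $-k^2/4$, and let $o\in\mathcal N$. Let $F$ be smooth with $\|\operatorname{Hess}F\|\le L/4$ and $F(o)-\inf F\le\Delta$. Let $A$ be smooth and compactly supported, with $\|A\|\le L/2$.

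There are metrics $\mathfrak g_\delta$ on $\mathcal N\times\mathbb R$ that equal the product metric outside a fixed compact set, converge to it smoothly as $\delta\to0$, and have the following properties.

(a) For small $\delta>0$, the functions $f_i(x,r)=F(x)+s_ir/\delta$ with initial point $(o,0)$ form an instance.

(b) For every sample sequence, the R-SVRG iterates converge as $\delta\to0$ to $(x_t,0)$, where $x_0=o$ and

$$x_{t+1}=\mathrm{Exp}_{x_t}\Big(-\eta\big[\operatorname{grad}F(x_t)+\bar s_tI_A(x_{m\lfloor t/m\rfloor},x_t)\big]\Big).\tag{3}$$

The field $A$ need not be a Hessian on $\mathcal N$. We can therefore prescribe the noise independently on different geodesic rays from the first snapshot. We use this freedom to drive the iterate far away, and then convert the enlarged noise into an increase of $f$ that takes the rest of the run to undo.

**Lemma 4 (Hard instance).** There are absolute constants $c_0>0$ and $\tau_0\ge600$ with the following property. Let $h\le2$, and let $q\le m/3$ be an integer with $\bar\tau:=hq\ge\tau_0$. Put

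$$\Xi:=\begin{cases}\exp\big(2^{-12}\bar\tau/\sqrt b\big),&\text{if }\chi\bar\tau^5\ge2^{42}(qb)^2,\\ 1,&\text{otherwise.}\end{cases}$$

Then on some instance, with probability at least $3/4$, R-SVRG satisfies

$$\min_{0\le t\le T}\|\operatorname{grad}f(x_t)\|^2\ge c_0L\Delta\min\Big\{\frac1{\bar\tau},\ \frac{\bar\tau^2\,\Xi}{Tb}\Big\}.\tag{4}$$

**Theorem 2 (Lower bound for R-SVRG).** Suppose that on every instance, R-SVRG with parameters $(\eta,m,S)$ has probability greater than $1/4$ of producing an iterate with gradient norm at most $\epsilon$. Then $S(n+2mb)=\Omega(n+\Phi Q)$.

**Corollary 2.1 (Exact complexity).** We have $\mathcal C=\Theta(n+\Phi Q)$. Without a curvature bound, the worst-case complexity is $\Theta\big(n+nQ/(\sqrt b\,\ell)\big)$.

**Corollary 2.2 (Outer batch size adaptation).** Theorem 2 also holds for finite-sum R-AbaSVRG with any fixed $\alpha_1,\beta_1>0$. Its worst-case cost is $\Omega(n+\Phi Q)$.

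See Appendix III for the proofs. For $b=1$, the factor $\Phi$ has three regimes:

$$\Phi\asymp\begin{cases}n^{2/3},&\chi\lesssim n^{1/3},\\ n^{3/5}\chi^{1/5},&n^{1/3}\lesssim\chi\lesssim n^2/\log^5n,\\ n/\log n,&\chi\gtrsim n^2/\log^5n.\end{cases}$$

All three occur at $k=1$ as $\Delta/L$ varies. In the last regime, single-sample R-SRG [1] is faster by a factor $\sqrt n/\log n$, whereas the Euclidean bounds differ by $n^{1/6}$.

For general $b$, put $R=n/b^{3/2}$. Then $n/(\sqrt b\,\ell)=n^{2/3}R^{1/3}/(1+\log R)$. Hence $\Phi=\mathcal O(n^{2/3})$ holds uniformly in curvature if and only if $b=\Omega(n^{2/3})$. This answers the question of the introduction.

The dimension of the hard instance grows with $q$, and its component gradients are large. Neither quantity enters any bound in Table I.

## VII. Convergence under Snapshot Adaptation

The lower bound uses a single long excursion in the first epoch. A finite radius prevents it.

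**Theorem 3 (IFO complexity of R-SaSVRG).** Under Assumptions 1 and 2, let $\lambda=\max\{1,k\epsilon/L\}$ and $\tau=\frac16(n/\lambda)^{1/3}$. Run Algorithm 1 with

$$m=\lceil n/b\rceil,\qquad \eta=\frac{\tau}{Lm},\qquad D=\frac{n}{2k\tau^2},\qquad S=\lceil4Q/\tau\rceil.$$

Then $\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\epsilon^2$, and the expected cost is $\mathcal O(n+\lambda^{1/3}n^{2/3}Q)$.

The proof is in Appendix II. For $\epsilon\le L/k$ this is the Euclidean bound. By Theorem 2, no fixed epoch length attains it when $\chi\gg n^{1/3}$, $b\ll n^{2/3}$ and $\epsilon$ is small. For $b=1$ the gain reaches order $n^{1/3}/\log n$, at the price of one distance evaluation per step.

## VIII. Convergence on Symmetric Spaces

On the hyperbolic plane, a function with Lipschitz gradient has bounded gradient. This observation is due to Petrunin, as recorded in [15, Appendix H]. We need a form that applies to all symmetric spaces, including those with flat factors.

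**Definition 2 (Tame manifold).** We call $\mathcal M$ *$\Lambda$-tame* if its tangent spaces carry seminorms $\rho$, invariant under parallel transport, with two properties.

(i) Whenever $t\mapsto\mathrm{Exp}_x(tw)$ is minimizing on $[0,1]$, for all $u\in T_x\mathcal M$,

$$d^2(\mathrm{Exp}_xu,\mathrm{Exp}_xw)\le\|u-w\|^2+\rho(u)\|u\|(\|u\|+\|w\|).$$

(ii) Every $C^2$ function $\varphi$ satisfies $\rho(\operatorname{grad}\varphi)\le\Lambda\sup\|\operatorname{Hess}\varphi\|$.

**Lemma 5 (Tameness).** Every complete locally symmetric space is $4$-tame. Every homogeneous manifold is $\Lambda$-tame for some finite $\Lambda$.

**Theorem 4 (Curvature-free convergence).** Suppose Assumption 1 holds and $\mathcal M$ is $\Lambda$-tame with $\Lambda\ge2$. Then R-SVRG with $m=\lceil n/b\rceil$ and $\eta=n^{1/3}/(3\Lambda Lm)$ satisfies

$$\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\frac{12\Lambda L\Delta}{n^{1/3}S}.$$

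In particular, on every symmetric space $5n+240n^{2/3}Q$ IFO calls suffice for $\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\epsilon^2$.

The proofs are in Appendix IV. The theorem covers the Grassmann and SPD manifolds in all dimensions. It also covers $b=\sqrt n$, the size used in the experiments of [1], for which the worst-case factor over general manifolds is $n^{3/4}/\log n$.

## IX. Conclusions

We have determined how mini-batch size offsets curvature in R-SVRG. In the worst case, the large mini-batch in the curvature-free analysis of [1] is necessary. It becomes unnecessary on symmetric spaces, or at high accuracy when snapshots are refreshed by distance. The lower bound is specific to R-SVRG and R-AbaSVRG with constant step size and epoch length, and recursive estimators remain faster. We have not determined the sharp dependence on a general retraction and vector transport.

---

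# Supplementary Material

## Appendix I. Useful Lemmas

**Lemma 6 (Trigonometric distance bound).** Under Assumption 2, if $t\mapsto\mathrm{Exp}_x(tw)$ is minimizing on $[0,1]$, then for all $u\in T_x\mathcal M$,

$$d^2(\mathrm{Exp}_xu,\mathrm{Exp}_xw)\le\|u-w\|^2+k\|w\|\|u\|^2.$$

*Proof.* Toponogov's hinge theorem [20, Theorem 2.2], which needs only one minimizing side, reduces the claim to the plane of curvature $-k^2$. There, [7, Lemma 5] bounds the left side by $\|w\|^2-2\langle u,w\rangle+k\|w\|\coth(k\|w\|)\|u\|^2$. Now use $s\coth s\le1+s$. ∎

**Lemma 7 (Moments of the estimator).** Under Assumption 1, $\mathbb E_tv_t=g_t$ and $\mathbb E_t\|v_t\|^2\le\|g_t\|^2+L^2d_t^2/b$.

*Proof.* The vector $v_t-g_t$ is the mean of $b$ independent centred copies of $\operatorname{grad}f_i(x_t)-\Gamma_{\tilde x}^{x_t}\operatorname{grad}f_i(\tilde x)$. Before centring, each has norm at most $Ld_t$. ∎

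**Lemma 8 (Large samples).** Call step $t$ *large* if $|\bar s_t|\ge1/(2\sqrt b)$. Among any $q\ge300$ prescribed steps, at least $q/16$ are large with probability at least $7/8$.

*Proof.* Let $\mu=\frac1n\sum_is_i^2\ge2/3$. Then $\mathbb E\bar s_t^2=\mu/b$ and $\mathbb E\bar s_t^4=(b\mu+3b(b-1)\mu^2)/b^4\le3\mu^2/b^2$. The Paley–Zygmund inequality gives

$$\mathbb P\big(\bar s_t^2\ge\tfrac{3\mu}{8b}\big)\ge\tfrac13\big(\tfrac58\big)^2>\tfrac18,$$

and $3\mu/8\ge1/4$. The steps are independent, so Hoeffding's inequality bounds the failure probability by $e^{-q/128}<1/8$. ∎

**Lemma 9 (Petrunin; see [15, Appendix H]).** On the hyperbolic plane of curvature $-a^2$, the bound $\|\operatorname{Hess}\varphi\|\le L$ implies $a\|\operatorname{grad}\varphi\|\le4L$.

*Proof.* Suppose $G=\|\operatorname{grad}\varphi(x)\|>L/a$. On the disc of radius $1/a$ about $x$, the gradient has norm at least $G-L/a>0$. By Gauss–Bonnet, its total rotation against a parallel field along the boundary has magnitude $2\pi(\cosh1-1)$. The boundary has length $2\pi\sinh(1)/a$, and the rotation rate is at most $L/(G-L/a)$. Hence $aG\le L(1+\coth\frac12)<4L$. ∎

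## Appendix II. Convergence Analysis for R-SVRG and R-SaSVRG

**Proof of Lemma 1.** (a) We have $d(x_{t+1},\tilde x)\le d_t+\eta\|v_t\|$. Minkowski's inequality, Lemma 7 and Young's inequality give

$$\begin{aligned}\mathbb E_td^2(x_{t+1},\tilde x)&\le\big((1+h/\sqrt b)d_t+\eta\|g_t\|\big)^2\\&\le(1+1/m)(1+h/\sqrt b)^2d_t^2+(m+1)\eta^2\|g_t\|^2.\end{aligned}$$

This implies (2) with $\omega=1+2\tau/\sqrt b$.

(b) If $\tau\le\sqrt b/2$, use (a). Otherwise $\zeta_t:=1+kd_t\le N/\tau^2\le4m$. Lemmas 6 and 7 give

$$\mathbb E_td^2(x_{t+1},\tilde x)\le d_t^2+2\eta\|g_t\|d_t+\zeta_t\big(\eta^2\|g_t\|^2+h^2d_t^2/b\big).$$

The claim follows from $2\eta\|g_t\|d_t\le d_t^2/m+m\eta^2\|g_t\|^2$ and $\zeta_th^2/b=\zeta_t\tau^2/(mN)\le1/m$. ∎

**Proof of Lemma 2.** Smoothness, Lemma 7 and $h\le1$ yield

$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\eta2\|g_t\|^2+\frac{Lh^2}{2b}d_t^2.\tag{5}$$

Put $c=L/(40e^\omega\tau)$ and $\xi_j=c\,e^{\omega(m-j)/m}(2-j/m)$ for $0\le j\le m$. Then $c\le\xi_j\le2ce^\omega$, so $5m\eta^2\xi_j\le\eta/4$. Moreover

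$$\xi_j-e^{\omega/m}\xi_{j+1}\ge\frac cm\ge\frac{Lh^2}{2b},$$

where the last inequality is equivalent to $20e^\omega\tau^3\le N$.

Suppose the snapshot in step $t$ has already been used $j\le m-1$ times. Combining (2) and (5) gives

$$\mathbb E_t\big[f(x_{t+1})+\xi_{j+1}d^2(x_{t+1},\tilde x)\big]\le f(x_t)+\xi_jd_t^2-\frac\eta4\|g_t\|^2.$$

A refresh sets the distance term to zero. It therefore never increases this potential, and a refresh counted by $U$ decreases it by at least $cD^2$. Summing over $t$ gives

$$\frac\eta4\sum_{t<T}\mathbb E\|g_t\|^2+cD^2\,\mathbb EU\le\Delta,$$

with the second term absent if $D=\infty$. Since $\eta T=\tau S/L$, both claims follow. ∎

**Proof of Theorem 1.** The choice $m=\lceil n/b\rceil$ gives $n\le N\le2n$ and $m\ge n^{1/3}$. An epoch costs at most $5n$, so the total cost is $\mathcal O(n+nQ/\tau)=\mathcal O(n+\Phi Q)$.

First let $\tau=\tau_2$. By Lemma 1(a) we may take $\omega=1+\ell/4$. Since $n=b^{3/2}e^{\ell-1}$ and $\ell^3e^{-3\ell/4}\le64e^{-3}$,

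$$\frac{20e^\omega\tau^3}{n}=\frac{20e^2}{512}\,\ell^3e^{-3\ell/4}\le\frac{5}{2e}<1.$$

In particular $\tau\le n^{1/3}\le m$, so $h\le1$. Lemma 2 gives $\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\epsilon^2/4$, and Markov's inequality gives the probability bound.

Next take any $\tau\le n^{1/3}/6$, and run Algorithm 1 with $D=n/(2k\tau^2)$. Every step has $d_t\le D$, so $(1+kd_t)\tau^2\le\tau^2+n/2\le N$. Also $h\le1$ and $20e^2\tau^3\le n$. Lemmas 1(b) and 2 give

$$\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\frac{4L\Delta}{\tau S},\qquad \mathbb EU\le\frac{1200\,\chi\tau^5}{n^2}.\tag{6}$$

For $\tau=\tau_1$ we obtain $\mathbb P(U\ge1)\le1200/6^5<1/6$. On the event $U=0$, this run coincides with R-SVRG using the same random choices. Hence R-SVRG fails with probability at most $1/4+1/6<1/2$. ∎

**Proof of Theorem 3.** The bounds (6) apply, and the first gives the stated accuracy. At most $S+U$ full gradients are computed, so the expected cost is at most $5nS+n\,\mathbb EU$. We have $nS\le n+24\lambda^{1/3}n^{2/3}Q$. Since $\chi=(k\epsilon/L)^2Q\le\lambda^2Q$, the second bound in (6) gives $n\,\mathbb EU\le\lambda^{1/3}n^{2/3}Q$. ∎

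## Appendix III. Proof of Theorem 2

**Proof of Lemma 3.** Regard $A$ as a symmetric bilinear form. Choose a smooth compactly supported $\psi:\mathbb R\to\mathbb R$ with $|\psi'|\le1$ and $\psi(r)=r$ near $0$. Define

$$\mathfrak g_\delta=dr^2+\mathfrak g_{\mathcal N}+2\delta\psi(r)A.$$

This differs from the product metric only on a fixed compact set and converges to it smoothly. For small $\delta$ it is therefore a complete metric with curvature at least $-k^2$.

For any metric of the form $dr^2+\mathfrak g(r)$, we have $\operatorname{grad}r=\partial_r$ and $\operatorname{Hess}r=\frac12\partial_r\mathfrak g(r)$. Consequently

$$\operatorname{Hess}(r/\delta)=\psi'(r)A.\tag{7}$$

Its norm is at most $L/2+o(1)$, uniformly as $\delta\to0$. Since $dF$ is bounded on the compact set where the metric changes, $\|\operatorname{Hess}F\|\le L/4+o(1)$ uniformly. As $f=F$, this proves (a).

For (b), let $\gamma$ be the selected minimizing geodesic from the snapshot to the current iterate. By the definition of $v_t$,

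$$v_t=\operatorname{grad}F+\frac{\bar s_t}{\delta}\big(\partial_r-\Gamma_{\gamma(0)}^{\gamma(1)}\partial_r\big)=\operatorname{grad}F+\bar s_t\int_0^1\Gamma_{\gamma(u)}^{\gamma(1)}\operatorname{Hess}(r/\delta)\dot\gamma(u)\,du,$$

with all transports taken along $\gamma$. Assume inductively that both endpoints converge to points of $\mathcal N\times\{0\}$. The initial velocities of these geodesics are bounded, and every subsequential limit is a geodesic of the product metric between the limiting endpoints. That geodesic is unique and lies in $\mathcal N\times\{0\}$.

By continuous dependence for ordinary differential equations, the geodesics and their parallel transports converge. By (7) and $\psi'(0)=1$, the integral converges to the value of $I_A$ in (3). Thus $v_t$ and the next iterate converge as claimed. ∎

**Proof of Lemma 4.** We define a process with convenient noise, bound its gradients from below, and then realize it through Lemma 3.

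*Step 1: the objective.* For $a,M>0$, choose a smooth convex ramp $\phi_{a,M}$ with $\phi_{a,M}''\le L/4$, slope $-a$ on $(-\infty,\eta aM]$, and slope $0$ on $[\eta aM+8a/L,\infty)$. Then

$$\phi_{a,M}(0)-\min\phi_{a,M}\le a^2(hM+8)/L.\tag{8}$$

Gradient descent on this ramp from $0$ is non-decreasing, and equals $\eta at$ for $t\le M$.

Fix a smooth $\theta_1:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Fix a smooth compactly supported $\theta_2\ge0$ with $\theta_2'=-1$ on $[0,1]$. Let $C_0$ be an absolute bound on the Hessian norm of $\theta_1(z)\theta_2(z')$, and put $\tau_0=\max\{600,4C_0\}$. Note that $q\ge\bar\tau/2\ge300$. Define

$$a_1^2=\frac{L\Delta}{16\bar\tau},\quad a_2^2=\frac{L\Delta}{16\tau},\quad a_3^2=\frac\Delta L,\quad Y=\eta a_1q=\frac14\sqrt{\frac{\bar\tau\Delta}{L}},\quad \nu=\frac{h}{32\sqrt b}.$$

Let $J=\lfloor\nu q/128\rfloor$ if $\chi\bar\tau^5\ge2^{42}(qb)^2$, and $J=0$ otherwise. Since $\nu q/128=2^{-12}\bar\tau/\sqrt b$, in both cases $4^J\ge\Xi/4$. Put

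$$Z=\nu2^JY,\qquad H=\frac{LZ^2}{4C_0},\qquad W=\sqrt{\eta TH}.$$

Then $W\ge Z$, because $hT\ge\bar\tau\ge4C_0$.

Let $\mathbb H$ be the hyperbolic plane of curvature $-k_0^2$, where $k_0=k/2$. On $\mathcal N=\mathbb H\times\mathbb R^3\times\mathbb R^{2q}$, write points as $x=(p,y_1,y_2,y_3,(z_j,z_j')_{j\le q})$, and fix $o=(p_0,0)$. Define

$$F(x)=\phi_{a_1,3q}(y_1)+\phi_{a_2,m}(y_2)+\frac L8(y_3-a_3)^2+H\sum_{j=1}^q\theta_1(z_j/Z)\,\theta_2(z_j'/W).$$

The Hessian is block diagonal, and each block has norm at most $L/4$. The last sum is non-negative and vanishes at $o$. By (8), $F(o)-\min F\le\Delta/4+\Delta/8+\Delta/8\le\Delta$.

*Step 2: the process.* Let $V_t(x)=\frac L8d(o,x)\,e_t(x)$, with $e_t$ chosen as follows.

- For $q\le t<2q$, it is a unit vector in $T_p\mathbb H$ orthogonal to the geodesic from $p_0$ to $p$. If $p=p_0$, it is any fixed unit vector in $T_p\mathbb H$.
- For $2q\le t<3q$, it is $\partial/\partial z_{t-2q+1}$.
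- For all other $t$, it is zero.

Starting from $x_0=o$, define

$$x_{t+1}=\mathrm{Exp}_{x_t}\big(-\eta[\operatorname{grad}F(x_t)+\bar s_tV_t(x_t)]\big),\qquad 0\le t<T.\tag{9}$$

The coordinates $y_1,y_2,y_3$ follow deterministic gradient descent. In particular, $y_1\ge Y$ for $t\ge q$, and

$$\|\operatorname{grad}F(x_t)\|^2\ge a_1^2=\frac{L\Delta}{16\bar\tau}\qquad(0\le t\le3q).\tag{10}$$

By Lemma 8, with probability at least $3/4$, each of $[q,2q)$ and $[2q,3q)$ contains at least $q/16$ large steps. Steps 3 and 4 take place on this event.

*Step 3: growth of the distance.* Define

$$u_t=Y+k_0^{-1}\log\cosh\big(k_0d(p_0,p_t)\big).$$

For $t\ge q$ we have $u_t\le Y+d(p_0,p_t)\le2d(o,x_t)$. At a large step in $[q,3q)$, the noise displacement therefore has length

$$\lambda_t:=\frac h8|\bar s_t|\,d(o,x_t)\ge\nu u_t.\tag{11}$$

The function $F$ does not depend on $p$, so $p_t$ moves only for $q\le t<2q$. For these $t$, the hyperbolic Pythagorean theorem gives

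$$\cosh\big(k_0d(p_0,p_{t+1})\big)=\cosh\big(k_0d(p_0,p_t)\big)\cosh(k_0\lambda_t).$$

Hence $u_t$ never decreases. Since $\log\cosh s\ge\frac13\min\{s,s^2\}$ for $s\ge0$, each large step in $[q,2q)$ satisfies

$$u_{t+1}-u_t\ge\tfrac13\min\{\nu u_t,\ k_0\nu^2u_t^2\}.$$

As $\nu\le1$, passing from level $2^iY$ to level $2^{i+1}Y$ takes at most $4/\nu+3/(2^ik_0\nu^2Y)$ large steps. Starting from $u_q=Y$, level $2^JY$ is thus reached within

$$\frac{4J}{\nu}+\frac{6}{k_0\nu^2Y}$$

large steps. If $J>0$, the first term is at most $q/32$ by the choice of $J$. So is the second, because

$$k_0\nu^2Yq=\frac{\sqrt{\chi\bar\tau^5}}{2^{13}qb}\ge2^8.$$

We conclude that $u_t\ge2^JY$ for all $t\ge2q$. For $J=0$ this is immediate.

*Step 4: the remaining iterates.* The pair $(z_j,z_j')$ stays at $(0,0)$ until step $2q+j-1$, because $\theta_1$ vanishes near $0$. If that step is large, then by (11) it produces $|z_j|\ge Z$ and leaves $z_j'=0$.

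This pair receives no further noise, and $\theta_1=1$, $\theta_1'=0$ at $z_j/Z$. So $z_j$ stays fixed, while $z_j'$ increases by $\eta H/W=W/T$ per step. It remains in $[0,W]$ through time $T$, where the pair contributes $H^2/W^2=H/(\eta T)$ to the squared gradient norm. At least $q/16$ pairs behave in this way. Therefore

$$\|\operatorname{grad}F(x_t)\|^2\ge\frac{qH}{16\eta T}=\frac{L\Delta\,\bar\tau^2\,4^J}{2^{20}C_0\,Tb}\qquad(3q\le t\le T).\tag{12}$$

*Step 5: realization.* Let $\mathcal P$ be the finite set of all possible values of $x_1,\dots,x_{m-1}$ in (9). For $1\le t\le m-1$,

$$y_2=\eta a_2t,\qquad y_3=a_3\big(1-(1-h/4)^t\big).$$

The ratio $y_3/y_2$ is strictly decreasing in $t$, and it is constant along geodesic rays from $o$. Two points of $\mathcal P$ on the same ray thus have the same time index and the same $y_2>0$, so they coincide. Consequently each $x\in\mathcal P$ has a unique time index $t(x)$, and the segments $[o,x]$ meet only at $o$. All of them lie in $\{y_2<\eta a_2m\}$.

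Fix $x\in\mathcal P$, and parametrize $[o,x]$ by a unit-speed geodesic $\gamma$. Let $a$ be the parallel field along $\gamma$ with terminal value $V_{t(x)}(x)/d(o,x)$, so that $\|a\|\le L/8$. The self-adjoint operator

$$a\otimes\dot\gamma+\dot\gamma\otimes a-\langle a,\dot\gamma\rangle\,\dot\gamma\otimes\dot\gamma$$

maps $\dot\gamma$ to $a$ and has norm at most $\sqrt2\|a\|$. Multiply it by a smooth function on the segment that has mean $1$, takes values in $[0,2]$, and is supported in the interior.

The resulting supports are disjoint compact arcs, each avoiding all other segments. Choose disjoint thin tubes around them that still avoid the other segments and lie in $\{y_2<\eta a_2m\}$. Extend each field to its tube by normal parallel transport and a cutoff. The sum $A$ is smooth and compactly supported, and

$$\|A\|\le2\sqrt2\,L/8<L/2,\qquad I_A(o,x)=V_{t(x)}(x)\quad(x\in\mathcal P).$$

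Thus (3) and (9) agree during the first epoch. For $t\ge m$, the snapshot and the iterate lie in the convex set $\{y_2\ge\eta a_2m\}$, where $A=0$. Also $V_t=0$ for these $t$, so the two processes agree throughout.

Finally apply Lemma 3. There are finitely many sample sequences and time steps. For small $\delta$, the R-SVRG iterates therefore satisfy (10) and (12) with the right sides halved, on the same event. Since $4^J\ge\Xi/4$, this proves (4). ∎

**Proof of Theorem 2.** Write $K=S(n+2mb)\ge n$. Since $\Phi\le n$, we may assume $Q\ge64$.

Two instances on $\mathbb R$ with identical components restrict the parameters. For $f(x)=Lx^2/2$ and $x_0=\sqrt{2\Delta/L}$, any $h>2$ keeps all gradient norms above $\epsilon$. Hence $h\le2$. For $f=\phi_{2\epsilon,T}$ and $x_0=0$, every iterate has gradient norm $2\epsilon$, so the initial gap of this function must exceed $\Delta$. By (8), $S\tau=hT>Q/4-8\ge Q/8$.

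Now choose

$$q=\Big\lfloor\min\Big\{\frac m3,\ \frac{c_0Q}{2h}\Big\}\Big\rfloor,\qquad \bar\tau=hq.$$

Then $\bar\tau+2\ge\min\{\tau/3,\,c_0Q/2\}$. Together with $S\ge1$ and $S\tau\ge Q/8$, this gives $S(\bar\tau+2)\gtrsim Q$. Hence

$$K\gtrsim\frac{Q(n+qb)}{\bar\tau+2}.$$

If $\bar\tau<\tau_0$, then $K\gtrsim Qn\ge Q\Phi$. Otherwise Lemma 4 applies. Since $c_0L\Delta/\bar\tau\ge2\epsilon^2$, the hypothesis forces $c_0L\Delta\bar\tau^2\Xi/(Tb)\le\epsilon^2$. As $K\ge Tb$, we obtain

$$\frac KQ\gtrsim\max\Big\{\frac{n+qb}{\bar\tau},\ \bar\tau^2\,\Xi\Big\}.\tag{13}$$

*Case 1: $\chi\bar\tau^5<2^{42}(qb)^2$.* The first term of (13) is at least a constant times

$$(n+qb)(qb)^{-2/5}\chi^{1/5}\ge n^{3/5}\chi^{1/5}.$$

Also $\max\{n/\bar\tau,\bar\tau^2\}\ge n^{2/3}$. Thus $K/Q\gtrsim n^{2/3}+n^{3/5}\chi^{1/5}\ge\Phi$.

*Case 2: $\chi\bar\tau^5\ge2^{42}(qb)^2$.* If $\bar\tau\le2^{12}\sqrt b\,\ell$, the first term of (13) is at least $2^{-12}n/(\sqrt b\,\ell)$. Otherwise the second term is at least $be^\ell=en/\sqrt b$. Either way $K/Q\gtrsim\Phi$. ∎

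**Proof of Corollary 2.1.** Combine Theorems 1 and 2. Without a curvature bound, use $\tau_2$ for the upper bound, and take $k$ large enough that $\Phi=n/(\sqrt b\,\ell)$ for the lower bound. ∎

**Proof of Corollary 2.2.** The instance of Lemma 4 has gradient variance at least $2/(3\delta^2)$, while all $v_t$ remain bounded as $\delta\to0$. By induction on the epoch, R-AbaSVRG selects the full batch in every epoch when $\delta$ is small. It then coincides with R-SVRG. The same holds for the two one-dimensional instances after adding $s_ir/\delta$ to the components in an extra flat coordinate. The proof of Theorem 2 now applies unchanged. ∎

## Appendix IV. Convergence Analysis on Symmetric Spaces

**Proof of Lemma 5.** We work on the universal cover. The seminorms below are invariant under its isometries, so they descend to $\mathcal M$. Minimizing geodesics lift to minimizing geodesics, and the covering map does not increase distances. Properties (i) and (ii) therefore descend as well.

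*Symmetric spaces.* The cover splits as $\mathcal M_+\times\mathcal M_-$, where $\mathcal M_+$ has non-negative curvature and $\mathcal M_-$ is of noncompact type [21, Chapter V]. On $\mathcal M_+$, Lemma 6 with $k\to0$ gives (i) with $\rho=0$. Squared distances add over factors, and the factors are totally geodesic. It thus suffices to define $\rho$ on $\mathcal M_-$ and apply it to that component of a vector.

On $\mathcal M_-$, the Jacobi operator $J_w=-R(\cdot,w)w$ is positive semidefinite and satisfies $\langle J_wu,u\rangle=\langle J_uw,w\rangle$. Define

$$\rho(u)=\sup_{\|w\|=1}\langle J_wu,u\rangle^{1/2}=\|J_u\|^{1/2}.$$

This is a seminorm, and it is invariant under parallel transport because the curvature tensor $R$ is parallel.

The Jacobi equation has constant coefficients in a parallel frame. Solving it shows that the Hessian of $\frac12d^2(\cdot,y)$ at $x$ is $J_w^{1/2}\coth J_w^{1/2}$, where $w=\mathrm{Exp}_x^{-1}y$. By $s\coth s\le1+s$ and Cauchy–Schwarz,

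$$\operatorname{Hess}\big(\tfrac12d^2(\cdot,y)\big)(u,u)\le\|u\|^2+\|u\|\,\rho(u)\,d(x,y).$$

Along $t\mapsto\mathrm{Exp}_x(tu)$, $0\le t\le1$, the norm and the seminorm of the velocity are constant, and the distance to $y$ is at most $\|w\|+\|u\|$. Taylor's formula now gives (i).

For (ii), the operator $J_u$ is block diagonal over the irreducible factors, so consider one factor. Identify its tangent space with $\mathfrak p$ in the Cartan decomposition, with involution $\theta$. We use the standard facts in [21, Chapters IV–VI]. Let $u=\operatorname{grad}\varphi(x)$ and choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $u$. The nonzero eigenvalues of $J_u=(\operatorname{ad}u)^2$ have the form $\alpha(u)^2$, where $\alpha$ is a restricted root.

Let $H_\alpha\in\mathfrak a$ be the metric dual of $\alpha$, and let $E\ne0$ be a root vector. The span of $H_\alpha,E,\theta E$ is a $\theta$-invariant subalgebra. Its intersection with $\mathfrak p$ is spanned by $H_\alpha$ and $E-\theta E$, and is a Lie triple system. It is therefore tangent to a totally geodesic hyperbolic plane through $x$. This plane has curvature $-\|H_\alpha\|^2$, because

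$$(\operatorname{ad}H_\alpha)^2(E-\theta E)=\|H_\alpha\|^4(E-\theta E).$$

The restriction of $\varphi$ to the plane satisfies the same Hessian bound, and its gradient at $x$ has norm at least $|\alpha(u)|/\|H_\alpha\|$. Lemma 9 gives $|\alpha(u)|\le4\sup\|\operatorname{Hess}\varphi\|$. Taking the maximum over roots proves (ii).

*Homogeneous manifolds.* By de Rham's theorem, the cover is $\mathbb R^j\times\mathcal M'$, where the holonomy of $\mathcal M'$ fixes no nonzero vector. The factor $\mathcal M'$ is homogeneous, so its curvature is at least $-k^2$ for some $k$. Let $\rho(u)=k\|u'\|$, where $u'$ is the component tangent to $\mathcal M'$. Lemma 6 gives (i).

By compactness of the unit sphere, there are $c>0$ and finitely many loops at a base point of $\mathcal M'$ whose transports $P_i$ satisfy $\max_i\|P_iu'-u'\|\ge c\|u'\|$ for all $u'$. Let $\ell_0$ bound their lengths. By homogeneity the same constants work at every point. Integrating the Hessian around these loops gives

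$$c\,\|(\operatorname{grad}\varphi)'\|\le\ell_0\sup\|\operatorname{Hess}\varphi\|.$$

Thus (ii) holds with $\Lambda=k\ell_0/c$. ∎

**Proof of Theorem 4.** Here $\tau=n^{1/3}/(3\Lambda)$ and $m\ge n^{1/3}$, so $3\Lambda h\le1$. The estimator $v_t$ is a signed sum of three gradients of $L$-smooth functions, two of them transported. Hence $\rho(\eta v_t)\le3\Lambda h\le1$. Property (i) and Lemma 7 give

$$\begin{aligned}\mathbb E_td^2(x_{t+1},\tilde x)\le{}&d_t^2+2\eta\|g_t\|d_t+2\big(\eta^2\|g_t\|^2+h^2d_t^2/b\big)\\&+3\Lambda h\,d_t\big(\eta\|g_t\|+hd_t/\sqrt b\big).\end{aligned}$$

The cross terms total at most $3\eta\|g_t\|d_t\le3m\eta^2\|g_t\|^2+d_t^2/m$. Since $\sqrt b\le n^{1/3}$, $N\ge n$ and $\Lambda\ge2$,

$$\frac{2h^2}b+\frac{3\Lambda h^2}{\sqrt b}\le\frac{(2+3\Lambda)\tau^2\sqrt b}{mN}\le\frac{2+3\Lambda}{9\Lambda^2m}\le\frac1m.$$

Every step is therefore $2$-stable. Also $20e^2\tau^3\le n$, so Lemma 2 gives the stated bound. For $\Lambda=4$, it suffices to run $S=\lceil48Q/n^{1/3}\rceil$ epochs, each costing at most $5n$. ∎
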